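# The Missing Limit and the Full Kernel Hierarchy of Deep Tanh-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaida argued that the scale $\gamma=L/n^{1-s}$ governs representation learning along the family of scaling strategies joining the neural-tangent and maximal-update scalings. For deep networks his calculation stops at leading order. We first construct, for tanh-like multilayer perceptrons with Gaussian weights, the joint width-and-depth limit that he called missing. For every $0<s<1$ and every finite $\gamma$, any fixed number of gradient steps converges to a closed system of ordinary differential equations in depth. We then prove his hierarchy of neural-tangent-kernel differentials for these deep networks, at every order and for every type, with exact leading coefficients at even orders. Finally, we show that the hierarchy converges at weak coupling and resum it for one step.

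## I. Introduction

Models tend to outgrow their predecessors in width and depth at once. A theory of hyperparameter scaling should therefore say what training does when the width $n$ and the depth $L$ diverge together.

Yaida [1] proposed an answer. His one-parameter family of strategies runs from the neural-tangent scaling [2] at $s=0$ to the maximal-update scaling [3] at $s=1$. Using the effective theory of Ref. [4], he found that the leading change of the neural tangent kernel (NTK) is of order $\gamma=L/n^{1-s}$. For *one hidden layer*, he showed that NTK differentials of order $2m$ have mean $O(\gamma^m)$, and that those of order $2m-1$ have correlation $O(\gamma^m n^{-s})$ with the output. He left two things open: this hierarchy for deep networks, and the "missing limit" in which $n,L\to\infty$ at fixed $\gamma$ with $0<s<1$.

Earlier work approaches these questions from several sides. Feature-learning limits are known at fixed depth [3,5–8] and for residual networks [9]. The depth dependence of the first update was computed in Refs. [10–12], and Chizat and Netrapalli [11] singled out the fixed-$\gamma$ scaling for ReLU networks by studying velocities at initialization. Weakly nonlinear deep networks have been related to linear ones in the Bayesian setting [13,14]. The width dependence of higher differentials was studied in Refs. [15–18], and depth-to-width effects on low-order statistics in Refs. [4,19,20]. To our knowledge, none of these gives the missing limit or the leading coefficients of the deep hierarchy at all orders.

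In §II we set up the networks. In §III we write down the limit and state our two theorems. For a taste, if a frozen NTK would predict $F$ after one step, then the network predicts
$$
\frac{F}{\sqrt{1+\gamma F^2/12}}\,. \tag{1.1}
$$
In §IV we reduce the trained network to a normalized linear network acting on frozen nonlinear features, and in §V we solve that network. We take stock in §VI. Appendix A proves the hierarchy.

## II. Review and Setup

For vectors in $\mathbb R^n$ we write $\langle y,y'\rangle=y\cdot y'/n$, $\|y\|^2=\langle y,y\rangle$ and $y\otimes y'=yy'^{T}/n$. For matrices, $\|\cdot\|$ is the operator norm and $\mathrm{tr}=\mathrm{Tr}/n$.

The activation $\sigma$ is fixed and *tanh-like*: it is odd and real-analytic, each derivative of positive order is bounded, and
$$
|\sigma'|\le\sigma'(0)=1,\qquad \omega\equiv-\sigma'''(0)>0 .
$$
Examples are $\tanh$, $\sin$ and $\arctan$.

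There are finitely many samples. A sample $a$ consists of a nonzero input $x_a\in\mathbb R^{n_0}$ and an output neuron $o_a$, and we put $\Gamma_{ab}=\mathbf 1\{o_a=o_b\}$. The network has $L$ hidden layers of width $n$ and no biases:
$$
z^1_a=W^1x_a,\qquad z_a^{\ell+1}=W^{\ell+1}\sigma(z_a^\ell),\qquad f_a=\frac{\sqrt{\omega L}}{\epsilon}\langle v_{o_a},\sigma(z_a^L)\rangle,\qquad \epsilon\equiv\frac1{\sqrt{n\nu}} . \tag{2.1}
$$
The parameter vector $\theta$ lists the entries of $\sqrt{n_0}W^1$, of $\sqrt nW^\ell$ for $\ell\ge2$, and of the $v_o$. They start as independent standard Gaussians. The number $\nu$ is the asymptotic variance of the initial output.

Training consists of a fixed number of *passes* $i=1,2,\dots$. Pass $i$ evaluates the output and gradient on one sample, which we also index by $i$, at the parameters
$$
\theta_i=\theta+\frac1{\nu L}\sum_{j<i}\widehat\Delta_{ij}\nabla f_j(\theta_j). \tag{2.2}
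$$
Here $\widehat\Delta_{ij}$ is a fixed continuous function of the earlier outputs $\widehat f_1,\dots,\widehat f_{i-1}$, where $\widehat f_i=f_i(\theta_i)$. Gradient descent on a $C^1$ loss $\mathcal L$ has one pass per step and sample, with $\widehat\Delta_{ij}=-\eta_0\,\partial\mathcal L/\partial \widehat f_j$ if $j$ belongs to an earlier step and zero otherwise. Minibatches, momentum and test inputs are covered too. The NTK, including the learning rates, is
$$
\widehat H_{ij}=\frac{1}{\nu L}\nabla f_i(\theta_i)\cdot\nabla f_j(\theta_j).
$$

Our coupling is
$$
\gamma_n\equiv L/(n\nu)=L\epsilon^2 .
$$
The family of Ref. [1] appears here in two normalizations. We describe them with that paper's initialization and training hyperparameters $C_W$ and $\lambda_W$.

- If the readout compensates for the decay of signals with depth, then $\nu=n^{-s}$ and $\gamma_n=L/n^{1-s}$. This means $C_W=1$, $\lambda_W=1/L$ in hidden layers, and $C_W=\omega L$, $\lambda_W=\omega$ in the readout.
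- If $C_W=1$ and $\lambda_W=\omega$ in every layer, then $\nu=n^{-s}/(\omega L)$ and $\gamma_n=\omega L^2/n^{1-s}$.

Differentials of the NTK are indexed by trees. Let $\mathcal T$ be a tree with $k$ edges and a sample on each vertex. Place the tensor $\nabla^df_a(\theta)$ on each vertex with degree $d$ and sample $a$, and contract along each edge with the factor $1/(\nu L)$. Call the result $\widehat H_{\mathcal T}$. These are the rescaled differentials $\eta^k\mathrm d^{k-1}H$ of Ref. [1], with $\eta_0=1$. Stars give type I, and the three-edge path gives the type-II ddNTK.

Finally, let $K^1_{ab}=x_a\cdot x_b/n_0$ and $K^{\ell+1}_{ab}=\mathbb E\,\sigma(z_a)\sigma(z_b)$ for $z\sim N(0,K^\ell)$. We need the following version of a familiar fact [4,20,21].

**Lemma 1.** *The limit $\Sigma=\lim_\ell\omega\ell K^\ell$ exists and has unit diagonal. On pairwise non-parallel inputs, $\Sigma$ and all $K^\ell$ with $\ell\ge2$ are positive definite.*

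*Proof.* The variance map strictly decreases every positive $K$, and equals $K-\omega K^2+O(K^3)$ near zero. Hence $\omega\ell K^\ell_{aa}\to1$. Subtract from $\sigma(z_a)$ its projection on $z_a$. The remainder is orthogonal to every $z_b$ and has variance $O(\ell^{-3})$. So the correlation matrix evolves by $X\mapsto DXD+E$, with $D=1+O(\ell^{-2})$ diagonal and $0\preceq E=O(\ell^{-2})$. It therefore converges, and the limit is positive definite if all late terms are.

Suppose that $\sum_bc_b\sigma(w\cdot x_b)$ vanishes for all $w$, and fix $a$. For each $b\ne a$, differentiate in a direction orthogonal to $x_b$ but not to $x_a$. Since $\sigma$ is not a polynomial, $c_a=0$. Thus $K^2\succ0$. The same argument carries positivity from each layer to the next. ∎

## III. Solving the Missing Limit

### A. Equations in Depth

The unknowns are matrices indexed by passes, depending on the relative depth $\tau\in[0,1]$. The kernels $\Phi,G$ are symmetric, the response $A$ is strictly lower triangular, and the response $B$ is lower triangular. They obey
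$$
\begin{aligned}
A'&=\alpha+\gamma ABA, & A(0)&=0,\\
-B'&=\beta+\gamma BAB, & B(1)&=0,\\
\Phi'&=\gamma\,(AB\Phi+\Phi B^TA^T+AGA^T), & \Phi(0)&=\Sigma,\\
-G'&=\gamma\,(BAG+GA^TB^T+B\Phi B^T), & G(1)&=\Gamma,
\end{aligned} \tag{3.1}
$$
where
$$
\begin{gathered}
\alpha_{ij}=\Delta_{ij}N_j\Phi_{ij},\qquad \beta_{ij}=\Delta_{ij}N_jG_{ij}-\delta_{ij}N_if_i,\\
N_i=\Big(\int_0^1\Phi_{ii}\Big)^{-1/2},\qquad f_i=N_i\,(A(1)\Gamma)_{ii}.
\end{gathered} \tag{3.2}
$$
From now on $f_i$ denotes this number. The coefficient $\Delta_{ij}$ is $\widehat\Delta_{ij}$ evaluated on $f_1,\dots,f_{i-1}$, and vanishes for $j\ge i$.

**Lemma 2.** *For every $\gamma\ge0$, this system has a unique solution. For prescribed coefficients $\Delta_{ij}$, the solution is real-analytic in them.*

*Proof.* Suppose that the entries with indices below $i$ are known, with positive semidefinite kernels. Then $(A_{ij},\Phi_{ij})_{j<i}$ solves a linear initial-value problem, and $\Phi_{ii}$ follows by integration. Variation of constants shows that the enlarged block of $\Phi$ is positive semidefinite. Since $\Phi_{ii}(0)=1$, the numbers $N_i$ and $f_i$ are defined.

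Next, $(B_{ij})_{j\le i}$ and $(G_{ij})_{j<i}$ solve a linear terminal-value problem. The entry $G_{ii}$ follows by integration, and positivity follows as before. Each operation is analytic in the data. ∎

### B. The Limit and the Hierarchy

**Theorem 1 (the missing limit).** *Let $n\to\infty$ with $L\ge n^c$ and $\nu\le n^{-c}$ for some $c>0$, and let $\gamma_n\to\gamma\in[0,\infty)$. Then, in probability,*
$$
\widehat f_i\to f_i,\qquad \widehat H_{ij}\to H_{ij}\equiv N_iN_j\int_0^1\Phi_{ij}G_{ij},
$$
*and, whenever $\ell/L\to\tau\in(0,1]$,*
$$
\omega\ell\,\langle z_i^\ell,z_j^\ell\rangle\to\frac{\tau\,\Phi_{ij}(\tau)}{\big(\int_0^\tau\Phi_{ii}\int_0^\tau\Phi_{jj}\big)^{1/2}} .
$$

In particular, this covers $\nu=n^{-s}$ and $L\sim\gamma n^{1-s}$ for all $0<s<1$ and $\gamma>0$. The limit does not depend on $s$.

Given a tree $\mathcal T$, root it and make one pass per vertex, children first. Let $\Delta_{ij}$ be a free variable when $j$ is a child of $i$, and zero otherwise. Define $h_{\mathcal T}$ as the Taylor coefficient of the product of these variables in $f_{\rm root}$, at $\gamma=1$.

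**Theorem 2 (the deep hierarchy).** *Suppose that any two inputs are equal or non-parallel. Let $n\to\infty$ with $n^c\le L\le n^{1-c}$ for some $c>0$, and let $\nu=\nu_n>0$ be arbitrary. For every tree with $k\ge1$ edges,*
$$
\gamma_n^{-(k-1)/2}\,\widehat H_{\mathcal T}\to h_{\mathcal T}\quad\text{in }L^p\text{ for every }p<\infty. \tag{3.3}
$$
*For $k=2m$ we have $h_{\mathcal T}=0$, and $\mathbb E[f_a(\theta)\widehat H_{\mathcal T}]=O(\nu\gamma_n^m)$ for every sample $a$.*

For $\nu=n^{-s}$, with any $s\in[0,1]$, this extends both one-hidden-layer estimates of Ref. [1] to deep networks. It also shows that the even-order differentials concentrate, and it identifies their values.

### C. Taking One Step

Take one output neuron, so that $\Gamma_{ij}=1$. For passes $j$ made at initialization, the rows of $A$ and $B$ vanish. For passes $i,i'$ made after one step, put $F_i=\sum_j\Delta_{ij}\Sigma_{ij}$, the frozen-kernel prediction. Equations (3.1) and (3.2) give $A_{ij}=\tau\Delta_{ij}\Sigma_{ij}$ and
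$$
\Phi_{ij}=\Sigma_{ij},\qquad \Phi_{ii'}=\Sigma_{ii'}+\tfrac13\gamma\tau^3F_iF_{i'},\qquad f_i=\frac{F_i}{\sqrt{1+\gamma F_i^2/12}} . \tag{3.4}
$$
The cubic spike is the continuum counterpart of the one found in Ref. [12] for linear networks of fixed depth. The denominator comes from the nonlinearity.

The cosine between a sample's old and new representations tends to $(1+\gamma\tau^3F_i^2/3)^{-1/2}$. So, when $F_i\neq0$, the representation moves exactly when $\gamma>0$.

Expanding Eq. (3.4) gives every even-order type-I differential. For the star with center $a$ and leaves $b_1,\dots,b_{2m+1}$,
$$
h_{\mathcal T}=\frac{(2m+1)!}{12^m}\binom{-1/2}{m}\prod_{j=1}^{2m+1}\Sigma_{ab_j}. \tag{3.5}
$$
The prefactors $1,-\tfrac14,\tfrac5{16},\dots$ never vanish, so every power $\gamma^m$ is attained. The one-step series has radius of convergence $12$ in $\gamma F_i^2$. Theorem 1 continues to hold beyond that radius.

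### D. Taking Many Steps at Weak Coupling

For prescribed $\Delta$, the substitution $(\gamma,\Delta)\mapsto(\gamma/t^2,t\Delta)$ multiplies $A,B,f$ by $t$ and preserves $\Phi,G,N$. Hence $f$ is odd in $\Delta$, and its terms of degree $2m+1$ carry exactly $\gamma^m$. This expansion can be truncated uniformly in the number of passes.

**Proposition 1.** *Let $\Delta$ be prescribed, with $\sum_j|\Delta_{ij}|\le S$ for all $i$. Then $f_i$ and $H_{ij}$ extend analytically to $|\gamma|S^2\le10^{-3}$, where $|f_i|\le6S$ and $|H_{ij}|\le5$. Their coefficients of $\gamma^m$ are therefore bounded by $6S(10^3S^2)^m$ and $5(10^3S^2)^m$.*

*Proof.* Measure $A,B$ by the largest absolute row sum, and $\Phi,G$ by the largest absolute entry. Consider the bounds
$$
|A|\le4S,\qquad|B|\le11S,\qquad|\Phi-\Sigma|\le\tfrac12,\qquad|G-\Gamma|\le\tfrac12 .
$$
They hold at $\gamma=0$. While they hold, the construction of Lemma 2 continues to complex $\gamma$, and $|N_i|\le\sqrt2$, $|\alpha|\le2.2S$, $|\beta|\le10.2S$. For $|\gamma|S^2\le10^{-3}$, integrating Eq. (3.1) returns all four bounds with strict inequality. So they persist along every ray. The claims follow from Eq. (3.2) and Cauchy's estimate. ∎

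## IV. Taming the Nonlinearity

At layer $\ell$ the nonlinearity has relative strength $1/\ell$, while a product of weight matrices can amplify an error by $\sqrt L$. Worst-case estimates therefore do not close. We will show that the nonlinear terms point mostly in random directions, which are not amplified.

We work under the hypotheses of Theorem 1, with $n$ large. Constants $C$ are independent of $n$, and $X\prec Y$ means $X\le(\log n)^CY$. An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$. Set
$$
k_0=\lceil L^{1/100}\rceil,\qquad\Lambda=(k_0^{-1/2}+\nu^{1/2})^{-1/10}.
$$
Then $\Lambda$ grows at least like a power of $n$, and
$$
\epsilon\sqrt L\le C,\qquad k_0^{-1/2}\le\Lambda^{-10},\qquad n^{-1/2}\le\epsilon\Lambda^{-10},\qquad\sqrt{L/n}\le C\Lambda^{-10}. \tag{4.1}
$$
Let $z_\circ^\ell$ denote the initial preactivations, and put $b_i^\ell=n\epsilon\,\partial\widehat f_i/\partial z_i^\ell$. Equation (2.2) reads
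$$
W_i^\ell=W^\ell+\frac\epsilon L\sum_{j<i}\widehat\Delta_{ij}\,b_j^\ell\otimes\sigma(z_j^{\ell-1}), \tag{4.2}
$$
with $b_j^1x_j^T/n_0$ as the outer product in the first layer.

### A. Freezing the First Layers

**Lemma 3.** *Let $D^j$ be contractions depending only on $W^1,\dots,W^j$. Let $J=W^\ell D^{\ell-1}\cdots W^{k+1}D^k$, with $k\ge1$ and $\ell-k\le M\le n$. For every integer $q\geq1$,*
$$
\mathbb E\|J\|^{2q}\le(en/q)^qe^{(M+1)q^2/n},\qquad\text{and}\qquad\mathbb P\big(\|J\|>e^3\sqrt M\big)\le e^{-n/M}.
$$

*Proof.* Given the earlier layers, each $W^j$ multiplies a squared length by a $\chi^2_n/n$ variable, whose $q$-th moment is at most $e^{q^2/n}$. Let $y$ be an independent standard Gaussian vector and $|\cdot|$ the Euclidean length. Projecting $y$ on the top singular direction of $J$ gives the first inequality in
$$
(q/e)^q\,\mathbb E\|J\|^{2q}\le\mathbb E|Jy|^{2q}\le n^qe^{(M+1)q^2/n}.
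$$
Now take $q=\lceil n/M\rceil$ in Markov's inequality. ∎

**Lemma 4.** *The following hold with overwhelming probability.*

(a) *For $\ell\le k_0$, we have $\|z_\circ^\ell\|\le C$, and the covariance $\widehat K^\ell$ of a neuron given the earlier layers satisfies $|\widehat K^\ell-K^\ell|\prec k_0^2n^{-1/2}$.*

(b) *Fix a sample. For all $1\le k<\ell\le k_0$, all matrices with $\|E^j\|\le k_0^{-2}$, and all $D^j\in[-1,1]^n$ with $\|D^j-\sigma'(z_\circ^j)\|\le k_0^{-5}$, acting as diagonal matrices,*
$$
\|(W^\ell+E^\ell)D^{\ell-1}\cdots(W^{k+1}+E^{k+1})D^k\|\le C\sqrt{k_0}.
$$

*Proof.* (a) By Bernstein's inequality, each layer adds a sampling error $\prec n^{-1/2}$. The variance map has derivative $\mathbb E[z\sigma\sigma']/K\in[-1,1]$, so the diagonal errors are $\prec\ell n^{-1/2}$. By Gaussian integration by parts, the off-diagonal map has derivative $\mathbb E[\sigma'(z_a)\sigma'(z_b)]\in[-1,1]$ in $K_{ab}$, and bounded derivatives in the variances. Summing once more proves the claim.

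(b) The vector $D^j$ differs from $\sigma'(z^j_\circ)$ by more than $k_0^{-2}$ on at most $nk_0^{-6}$ entries. Round those entries to a grid of mesh $k_0^{-2}$ in $[-1,1]$, and replace the others by those of $\sigma'(z^j_\circ)$.

Over all layers there are at most $\exp(Cnk_0^{-5}\log n)$ choices of positions and grid values. Lemma 3 applies to each choice with $M=k_0$. So all rounded partial products have norm at most $e^3\sqrt{k_0}$. Since $\|W^j\|\le C$, undoing the rounding and adding $E^j$ changes each factor by at most $Ck_0^{-2}$. Expanding the product bounds it by $e^3\sqrt{k_0}(1+Ck_0^{-3/2})^{k_0}$. ∎

We will prove, by induction on the passes, that for $\ell\le k_0$
$$
\|z_i^\ell-z_\circ^\ell\|\le k_0^3\,\epsilon/L,\qquad\|b_i^\ell\|\le Ck_0 . \tag{4.3}
$$
Suppose that this holds before pass $i$, and that $|\widehat\Delta_{ij}|\le C$. Then the update in Eq. (4.2) injects a vector of norm at most $Ck_0\epsilon/L$ at each of these layers. Write $\sigma(z_i^\ell)-\sigma(z_\circ^\ell)=D^\ell(z_i^\ell-z_\circ^\ell)$ with divided differences. Lemma 4(b) and induction on $\ell$ give the first bound for pass $i$. The transpose of Lemma 4(b) gives the second as soon as $\|b_i^{k_0}\|\le C\sqrt{k_0}$, which we check in §IV D.

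### B. Rotating and Rescaling the Other Layers

For $k_0\le\ell\le L$, let $O_\ell$ be independent Haar orthogonal matrices, and put $O_{k_0-1}=1$. Replacing the initial $W^\ell$ by $O_\ell W^\ell O_{\ell-1}^T$, and $v_o$ by $O_Lv_o$, preserves their law. In the rotated coordinates, which we use from now on, Eq. (4.2) is unchanged and the activation acts as $O_\ell^T\sigma(O_\ell\,\cdot)$.

Fix a smooth function $\kappa(K)\in[\frac12,1]$ that equals $\mathbb E\sigma'(\sqrt KZ)$ for small $K$, where $Z$ is standard Gaussian. Thus $\kappa(K)=1-\omega K/2+O(K^2)$. For each pass, define
$$
\begin{gathered}
\rho^{k_0}=(\omega k_0)^{-1/2},\qquad\kappa^\ell=\kappa(\langle z^\ell,z^\ell\rangle),\qquad\rho^{\ell+1}=\kappa^\ell\rho^\ell,\qquad\widehat N=\sqrt{\omega L}\,\rho^{L+1},\\
h^\ell=z^\ell/\rho^\ell,\qquad g^\ell=\rho^\ell b^\ell/\widehat N,\qquad R(u)=\frac{\sigma(\rho^\ell u)}{\rho^\ell\kappa^\ell}-u .
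\end{gathered}
$$
The pass then takes the exact form
$$
\begin{aligned}
\tilde h^\ell&=h^\ell+O_\ell^TR(O_\ell h^\ell), & h^{\ell+1}&=W_i^{\ell+1}\tilde h^\ell,\\
g^\ell&=r^\ell+O_\ell^T[R'(O_\ell h^\ell)\odot O_\ell r^\ell], & r^{\ell}&=(W_i^{\ell+1})^Tg^{\ell+1},
\end{aligned} \tag{4.4}
$$
where $\odot$ is the entrywise product, $\widehat f_i=\widehat N_i\langle r_i^L,\tilde h_i^L\rangle/\epsilon$, and
$$
W_i^{\ell+1}=W^{\ell+1}+\frac\epsilon L\sum_{j}\widehat\Delta_{ij}\widehat N_j\,g_j^{\ell+1}\otimes\tilde h_j^{\ell},\qquad r_i^L=v_{o_i}+\frac\epsilon L\sum_j\widehat\Delta_{ij}\Gamma_{ij}\widehat N_j\tilde h_j^L . \tag{4.5}
$$

Training applies each $O=O_\ell$ and its transpose to a bounded number of vectors. We reveal $O$ one query at a time, as in Refs. [22,23], keeping orthonormal pairs $e_q$ and $e_q'=Oe_q$.

A *direct* query applies $O$ to a vector. We choose a new unit vector $e_q$, orthogonal to the earlier ones, so that the query lies in the enlarged span. Given the past, $e_q'$ is uniform on the unit sphere orthogonal to the earlier $e'$. We realize it as the normalized projection of a fresh standard Gaussian vector $\phi_q$. A *reverse* query applies $O^T$. There we choose $e'_q$, and generate $e_q$ from a fresh Gaussian vector $\psi_q$.

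The vectors $\phi_q^\ell,\psi_q^\ell$ are independent of each other and of all $W^\ell,v_o$. With overwhelming probability,
$$
\|e_q'-\phi_q\|\prec n^{-1/2}\ \ \text{(direct)},\qquad\|e_q-\psi_q\|\prec n^{-1/2}\ \ \text{(reverse)},\qquad\|\phi_q\|_\infty\prec1 . \tag{4.6}
$$

For layers in $[k_0,L]$, put $J_{\ell k}=W^\ell\cdots W^{k+1}$ if $\ell\ge k$, and $J_{k\ell}=J_{\ell k}^T$. For each sample, put
$$
u_a=\sqrt{\omega k_0}\,z^{k_0}_{\circ,a},\qquad h_\circ^\ell=J_{\ell k_0}u_a,\qquad g_\circ^\ell=J_{\ell L}v_{o_a}.
$$
Four more events are overwhelming, uniformly in the layers.

**(E1)** *We have $\|J_{\ell k}\|\le C\sqrt L$ and $\mathrm{tr}\,J_{\ell k}^TJ_{\ell k}\le2$. Also $\|g_\circ^\ell\|=1+o(1)$ and $\langle h_{\circ,a}^\ell,h_{\circ,b}^\ell\rangle=\Sigma_{ab}+o(1)$.*

The first bound is Lemma 3. For $y$ independent of $J=J_{\ell k}$, the logarithm of $\|Jy\|^2/\|y\|^2$ is a sum of at most $L$ independent copies of $\log(\chi_n^2/n)$. By Bernstein's inequality its absolute value is $\prec\sqrt{L/n}$. Apply this to the coordinate vectors, to $v_o$ and to $u_a\pm u_b$, and use Lemma 4(a).

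**(E2)** *The products $\langle\psi^\ell_q,h_\circ^\ell\rangle$, $\langle\psi^\ell_q,g_\circ^\ell\rangle$, $\langle v_o,h_\circ^L\rangle$ and, for $k\ne\ell$, $\langle\psi_q^\ell,J_{\ell k}\psi^k_{q'}\rangle$ have absolute value $\prec n^{-1/2}$.*

Indeed, each pairs a standard Gaussian vector with an independent vector of norm at most $C$.

**(E3)** *For all $k$ and all vectors $y$, the sequence $\big(\langle\psi_q^\ell,J_{\ell k}y\rangle\big)_{\ell,q}$ is the sum of a sequence of Euclidean length at most $6\|y\|$ and one whose entries have size $\prec\sqrt{L/n}\,\|y\|$. By duality, for all scalars $c_q^\ell$,*
$$
\Big\|\sum_{\ell,q}c_q^\ell J_{k\ell}\psi_q^\ell\Big\|\prec|c|_2+\sqrt{L/n}\,|c|_1. \tag{4.7}
$$

To see this, condition on weights satisfying (E1), and fix a unit sequence $c$ supported on a set $S$. The left side of Eq. (4.7) has mean at most $\sqrt2$ and is $C\sqrt{L/n}$-Lipschitz in the Gaussians. Apply Gaussian concentration, with a union bound over all $S$ and over $\frac12$-nets of size $5^{|S|}$. This bounds the left side by $3+\vartheta\sqrt{|S|}$ for all such $c$ at once, where $\vartheta=C\sqrt{L/n}\log n$.

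Now take $\|y\|=1$, and let $S$ collect the entries of the sequence that exceed $2\vartheta$ in size. Their Euclidean length $X$ satisfies $X\le3+\vartheta\sqrt{|S|}\le3+X/2$, as required.

**(E4)** *At layer $k$, let $U^G=\sum\mathbf x_q\phi_q$ and $V^G=\sum\mathbf y_q\phi_q$, and let $Y^G$ be $R(U^G)$ or $R'(U^G)\odot V^G$. Then*
$$
|\langle\phi_q,Y^G\rangle-\mathbb E\langle\phi_q,Y^G\rangle|\prec n^{-1/2}/k
$$
*for all parameters with $|\mathbf x|,|\mathbf y|,k|\rho|^2,k|\kappa-1|\le\log n$. The expectation is taken at fixed parameters.*

Here we average $n$ independent terms. After truncating the Gaussians at $\log n$, each term has size $\prec1/k$. Hoeffding's inequality and a parameter grid of polynomial size give the claim.

For the rest of this section we argue deterministically on the intersection of all these events.

### C. Crossing One Layer

For a vector $y$ at layer $k$, we measure its excess overlap with the reverse directions by
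$$
d(y)=\Big(\max_q|\langle\psi_q^k,y\rangle|-\Lambda^2n^{-1/2}\Big)_+ .
$$
In a forward step we write $d=d(h)$, and in a backward step $d=d(h)+d(r)$. In both cases, $\delta=d+\Lambda^2n^{-1/2}$.

**Lemma 5.** *At layer $k$, suppose that $\|h\|\le C$ and $|\rho|\le Ck^{-1/2}$. For the backward step, suppose also that $\|r\|\le C$. Then*
$$
\tilde h=h+\xi,\qquad g=r+\mu\langle h,r\rangle h+\zeta,\qquad\mu=-\omega\rho^2\,(1+O(1/k)),
$$
*where each of $\xi,\zeta$ has the form $\sum_qc_q\psi_q+\chi$, with*
$$
|c_q|\prec\frac1k+d,\qquad\|\chi\|\prec\frac\delta k+\frac{\delta^2}{\sqrt k}+\frac d{\sqrt n}.
$$

*Proof.* In the forward step, ignore all terms involving $r$. Put $U=Oh$ and $V=Or$, and let $Y$ be $R(U)$ or $R'(U)\odot V$. For the direct queries made so far, set $\mathbf x_q=\langle e_q,h\rangle$ and $\mathbf y_q=\langle e_q,r\rangle$.

By Eq. (4.6), the components of $h$ and $r$ along the reverse directions are $O(\delta)$. Therefore
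$$
h=\sum\mathbf x_qe_q+O(\delta),\qquad\mathbf x\cdot\mathbf x=\langle h,h\rangle+O(\delta^2),\qquad\mathbf x\cdot\mathbf y=\langle h,r\rangle+O(\delta^2), \tag{4.8}
$$
and the entrywise error $E=|U-U^G|+|V-V^G|$ has $\|E\|\le C\delta$.

We have $|R'(u)|\le C\min(1,(1+u^2)/k)$ and $|R''(u)|\le C|u|/k$. The entries of $U^G,V^G$ have size $\prec1$. Hence, entrywise,
$$
|Y^G|\prec1/k,\qquad|Y-Y^G|\prec E/k+E\min(1,E^2/k). \tag{4.9}
$$
Since $\min(1,E^2/k)\le E/\sqrt k$, the average entry of $|Y-Y^G|$ is $\prec\delta/k+\delta^2/\sqrt k$. Since $\|E\|_\infty\le C\sqrt n\delta$,
$$
\|Y\|\prec1/k+\delta\min(1,n\delta^2/k)\prec1/k+d .
$$
In the last step, either $\delta\le2d$, or else $\delta\le2\Lambda^2n^{-1/2}$ and $n\delta^3\le1$.

Now expand $O^TY=\sum_q\langle e_q',Y\rangle e_q$. The reverse terms give $\sum c_q\psi_q$ with $|c_q|\le\|Y\|$, up to an error $\prec n^{-1/2}\|Y\|$. In the direct terms, Eq. (4.6), the bound on the average entry, and (E4) let us replace $\langle e'_q,Y\rangle$ by $\mathbb E\langle\phi_q,Y^G\rangle$. All these errors fit the stated bound on $\chi$.

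Gaussian integration by parts evaluates this expectation as
$$
\mathbf x_q\,\mathbb ER'\quad\text{(forward)},\qquad\mathbf y_q\,\mathbb ER'+\mathbf x_q(\mathbf x\cdot\mathbf y)\,\mathbb ER'''\quad\text{(backward)},
$$
with derivatives evaluated at $\mathbf x\cdot Z$ for a standard Gaussian vector $Z$. By our choice of $\kappa$,
$$
\mathbb ER'=\frac{\kappa(\rho^2\,\mathbf x\cdot\mathbf x)}{\kappa(\rho^2\langle h,h\rangle)}-1=O(\delta^2/k).
$$
Finally, set $\mu=\mathbb ER'''=\rho^2\,\mathbb E\sigma'''(\rho\,\mathbf x\cdot Z)/\kappa$ and use Eq. (4.8). ∎

Call a bounded sequence of vectors $y^k$ *tame* on a range of layers if $\sum_kd(y^k)^2\le\Lambda^2\epsilon^2$.

**Lemma 6.** *Suppose that Lemma 5 applies on a range of layers where $h$ is tame. Then the following hold, with sums over any subrange. They also hold for $\zeta$ in place of $\xi$ if $r$ is tame as well.*

(a) *$\|\sum_kJ_{\ell k}\xi^k\|\prec1/\Lambda$ for every $\ell$.*

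(b) *$\sum_k|\langle\xi^k,y^k\rangle|\prec\epsilon/\Lambda$ for every tame $y$.*

(c) *Fix source vectors at various layers, with norms summing to $O(\epsilon)$. Let $y^\ell$ be the sum of $h_\circ^\ell$ or $g_\circ^\ell$, some of the terms $J_{\ell k}\xi^k$ with $k\ne\ell$, and some of the sources transported to layer $\ell$ by $J$. Then $\sum_\ell d(y^\ell)^2\le C\epsilon^2$.*

*Proof.* Lemma 5, the Cauchy–Schwarz inequality and Eq. (4.1) give
$$
|c|_2\prec k_0^{-1/2}+\Lambda\epsilon\prec\Lambda^{-9},\qquad|c|_1\prec1+\sqrt L\Lambda\epsilon\prec\Lambda,
$$
$$
\sum_k\|\chi^k\|\prec\frac{\Lambda\epsilon+\Lambda^2\epsilon^2}{\sqrt{k_0}}+\frac{\Lambda^2}{\sqrt n}+\frac{\Lambda^4\sqrt L}n\prec\Lambda^{-8}\epsilon .
$$
Part (a) follows from Eq. (4.7) and (E1). The sum in (b) is at most $C(|c|_2\Lambda\epsilon+|c|_1\Lambda^2n^{-1/2}+\sum\|\chi^k\|)$.

For (c), (E2) shows that the first vector and the $\psi$ terms contribute $\prec\Lambda n^{-1/2}$ to $|\langle\psi_q^\ell,y^\ell\rangle|$. Apply (E3) to each source and each $\chi^k$. Together they contribute a sequence of Euclidean length $O(\epsilon)$, plus entries $\prec n^{-1/2}$. Only the former survives the threshold $\Lambda^2n^{-1/2}$. ∎

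### D. Crossing All Layers

Define the empirical couplings
$$
\widehat\alpha^k_{ij}=\widehat\Delta_{ij}\widehat N_j\langle\tilde h_i^{k-1},\tilde h_j^{k-1}\rangle,\qquad\widehat\beta^k_{ij}=\widehat\Delta_{ij}\widehat N_j\langle g_i^{k+1},g_j^{k+1}\rangle-\delta_{ij}\widehat N_i\widehat f_i .
$$

**Proposition 2.** *With overwhelming probability, every pass satisfies Eq. (4.3) and the following, uniformly in $\ell\ge k_0$. The quantities $|\widehat f_i|$, $\|h_i^\ell\|$, $\|r_i^\ell\|$ and $|(\sqrt\ell\rho_i^\ell)^{\pm1}|$ are bounded. We have $\tilde h=h+o(1)$ and $g=r+o(1)$. Moreover,*
$$
(\rho_i^\ell)^{-2}=\omega k_0+\omega\sum_{k_0\le k<\ell}\langle h_i^k,h_i^k\rangle+O(\log L), \tag{4.10}
$$
$$
\begin{aligned}
h_i^\ell&=h_\circ^\ell+\frac\epsilon L\sum_{k_0<k\le\ell}\sum_j\widehat\alpha_{ij}^kJ_{\ell k}g_j^k+o(1),\\
g_i^\ell&=g_\circ^\ell+\frac\epsilon L\sum_{\ell\le k<L}\sum_j\widehat\beta_{ij}^kJ_{\ell k}h_j^k+o(1),
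\end{aligned} \tag{4.11}
$$
$$
\widehat f_i=\frac{\widehat N_i}L\sum_{k_0<k\le L}\sum_j\widehat\alpha_{ij}^k\langle g_j^k,g_\circ^k\rangle+o(1). \tag{4.12}
$$

*Proof.* Assume the claims for the earlier passes. Then $\widehat\Delta_{ij}$ is bounded, and §IV A gives $\|h^{k_0}-u\|\le\epsilon/\Lambda$. We drop the index $i$.

*Forward sweep.* With $\xi^k=\tilde h^k-h^k$, Eqs. (4.4) and (4.5) give
$$
h^\ell=h_\circ^\ell+J_{\ell k_0}(h^{k_0}-u)+\sum_{k<\ell}J_{\ell k}\xi^k+\frac\epsilon L\sum_{k_0<k\le\ell}\sum_j\widehat\alpha_{ij}^kJ_{\ell k}g_j^k . \tag{4.13}
$$
We show by induction on the layer that $h$ is tame and that
$$
\|h^k-h_\circ^k\|\le\tfrac14+C_1k/L,
$$
for a constant $C_1\ge1$ chosen below. Assume this for $k<\ell$. Since $\rho^k$ is nonincreasing, $K=(\rho^k)^2\langle h^k,h^k\rangle$ is $O(1/k_0)$, and
$$
(\rho^{k+1})^{-2}=(\rho^k)^{-2}+\omega\langle h^k,h^k\rangle(1+O(K)). \tag{4.14}
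$$
Also $\|h^k\|\ge\frac12$ for $k\le L/(8C_1)$. Hence $(\rho^k)^{-2}$ lies between two constant multiples of $k$. This gives Eq. (4.10) and lets us apply Lemmas 5 and 6 below layer $\ell$.

Lemma 6(a) and $\epsilon\|J\|\le C$ now give
$$
\|h^\ell-h_\circ^\ell\|\le o(1)+\frac{C_0}L\sum_{k<\ell}\|h^k\|,
$$
and likewise at all earlier layers. Here $C_0\ge1$ depends only on the earlier passes. Gronwall's inequality reproduces the norm bound with $C_1=2C_0e^{C_0}$. The second and fourth terms of Eq. (4.13) come from sources of total norm $O(\epsilon)$, so Lemma 6(c) reproduces tameness. This closes the induction and proves the first line of Eq. (4.11).

*Output.* Pair $\tilde h^L=h^L+\xi^L$ with $v_{o_i}$ and use Eq. (4.13). By (E2), $g_\circ$ is tame and $\langle v_{o_i},h_\circ^L\rangle=o(\epsilon)$. By Lemma 6(b), the $\xi$ terms contribute $o(\epsilon)$. Since $\|r^L-v_{o_i}\|\le C\epsilon/L$, we obtain Eq. (4.12) and $|\widehat f|\le C$.

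*Backward sweep.* Put $p^k=\langle h^k,r^k\rangle$. Assume that $r$ is tame above layer $\ell$, with $\|r^k\|\le C_2$ there. Lemma 5 gives
$$
\begin{aligned}
r^\ell={}&g_\circ^\ell+J_{\ell L}(r^L-v_{o_i})+\sum_{k>\ell}J_{\ell k}(\zeta^k+\mu^kp^kh^k)\\
&+\frac\epsilon L\sum_{\ell\le k<L}\sum_j\widehat\Delta_{ij}\widehat N_j\langle g^{k+1},g_j^{k+1}\rangle J_{\ell k}\tilde h_j^k .
\end{aligned} \tag{4.15}
$$
To control $p^k$, use the exact identity $\langle\tilde h^{k-1},r^{k-1}\rangle=\langle h^k,g^k\rangle$. It reads
$$
p^{k-1}=(1+\mu^k\langle h^k,h^k\rangle)\,p^k+\langle h^k,\zeta^k\rangle-\langle\xi^{k-1},r^{k-1}\rangle .
$$
The prefactor equals $(\kappa^k)^2(1+O(k^{-2}))$. Thus $X_k=(\rho^{k+1})^2p^k$ is nearly conserved. By Lemma 6(b), for $k>\ell$,
$$
|X_k-X_L|\prec\frac{|X_L|}{k_0}+\frac\epsilon{k\Lambda},\qquad\Big|\omega X_L-\frac\epsilon L\widehat N\widehat f\Big|\prec\frac\epsilon{L\Lambda}.
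$$
Since $\mu^kp^k=-\omega X_k(1+O(1/k))$, we conclude that
$$
\sum_{k>\ell}\Big|\mu^kp^k+\frac\epsilon L\widehat N\widehat f\Big|=o(\epsilon). \tag{4.16}
$$

Equation (4.15) and Lemma 6(a) then give $\|r^\ell\|\le C_3+\frac{C_3}L\sum_{k>\ell}\|r^k\|$, with $C_3$ independent of $C_2$. Gronwall's inequality reproduces the norm bound with $C_2=C_3e^{C_3}$, and Lemma 6(c) reproduces tameness. Substituting Eq. (4.16) in Eq. (4.15) proves the second line of Eq. (4.11).

Finally, $b^{k_0}=\widehat Ng^{k_0}/\rho^{k_0}$ has norm at most $C\sqrt{k_0}$. This completes Eq. (4.3) for pass $i$. ∎

## V. Summing over Paths

Let $\alpha,\beta$ come from the solution of Eqs. (3.1) and (3.2). Proposition 2 suggests comparing the network with the linear system
$$
\bar h^\ell=W^\ell\bar h^{\ell-1}+\frac\epsilon L\alpha(\ell/L)\,\bar g^\ell,\qquad\bar g^\ell=(W^{\ell+1})^T\bar g^{\ell+1}+\frac\epsilon L\beta(\ell/L)\,\bar h^\ell, \tag{5.1}
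$$
started from $\bar h_i^{k_0}=u_i$ and $\bar g_i^L=v_{o_i}$. The matrices $\alpha,\beta$ act on the pass index. By triangularity this system is solved pass by pass, and on (E1) its solution is bounded.

### A. Counting Pairings

A walk on the layers $k_0,\dots,L$ defines a word $w$ in the matrices $W^\ell$ and their transposes.

Let $S_\ell,T_\ell$ be creation operators on a full Fock space. They are isometries with mutually orthogonal ranges, all orthogonal to the vacuum $\Omega$. Let $\mathrm{tr}_\infty w$ be the vacuum expectation of $w$ with $W^\ell$ replaced by $S_\ell+T_\ell^*$. The real Gaussian case of Voiculescu's theorem [24,25] says that, for each *fixed* word, $\mathrm{tr}\,w\to\mathrm{tr}_\infty w$ in $L^2$. We need a version for long words.

**Lemma 7.** *Fix $r\ge2$. For a closed walk made of at most $r$ monotone pieces,*
$$
\mathrm{tr}_\infty w\le CL^{r/2-1},\qquad\mathbb E(\mathrm{tr}\,w-\mathrm{tr}_\infty w)^2\le CL^{r-2}\cdot L/n .
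$$

*Proof.* The empty word is trivial. Otherwise, expand $\mathbb E(\mathrm{tr}\,w)^c$ by Wick's theorem, for $c=1,2$. Each pairing contributes $n^{-e}$ for some integer $e$. Send $n\to\infty$ with the word fixed. The quoted theorem shows that always $e\ge0$, and that exactly $(\mathrm{tr}_\infty w)^c$ pairings have $e=0$.

Let the $c$ walks have $t\le cr$ turns in total, $t_\ell$ of them at layer $\ell$. Let $2m_\ell\le t$ count the letters $W^\ell$ and $(W^\ell)^T$. The visits to layer $\ell$ carry $m_\ell+m_{\ell+1}$ summation indices. The pairing joins these indices into cycles, each worth a factor $n$. A cycle of length one needs a turn, so there are at most $(m_\ell+m_{\ell+1}+t_\ell)/2$ cycles.

If $t_\ell=0$, the walks match the letters on the two sides of layer $\ell$. The bound is then attained only when the two pairings agree under this matching. Otherwise we lose at least one cycle, and we call layer $\ell$ a *change*.

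Each pair and each trace costs $1/n$. So a pairing with $j$ changes has $-e\le t/2-c-j$. A pairing is determined by the positions of its changes and by a bounded choice at each turn or change. Hence at most $C(CL)^j$ pairings have $j$ changes, and those with a given $e$ contribute at most $CL^{t/2-c}(CL/n)^e$. Taking $e=0$ gives the first claim. Summing over $e\ge1$, for $c=1$ and $c=2$, gives the second. ∎

### B. Solving the Linear System

**Proposition 3.** *Condition on layers $1,\dots,k_0-1$, with $\widehat K^{k_0}$ as in Lemma 4(a). Uniformly in $\ell$,*
$$
\mathbb E|\langle\bar h_i^\ell,\bar h_j^\ell\rangle-\Phi_{ij}(\ell/L)|\to0,\qquad\mathbb E|\langle\bar g_i^\ell,\bar g_j^\ell\rangle-G_{ij}(\ell/L)|\to0 .
$$

*Proof.* Iterating Eq. (5.1) writes each vector as a sum of words applied to the seeds $u_a,v_o$. A term with $t$ couplings has at most $t+1$ monotone pieces, and $t$ is bounded by triangularity. The coefficients of all such terms have total absolute value at most $C\epsilon^t\le CL^{-t/2}$.

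An inner product of two terms is $\langle y,wy'\rangle$, where $y,y'$ are seeds and $w$ has $r=t+t'+2$ pieces. The seeds have independent Gaussian coordinates, with covariance $\Sigma\oplus\Gamma+o(1)$. Given the weights, the mean of this product is the seed covariance times $\mathrm{tr}\,w$. Its variance is at most $C\,\mathrm{tr}(w^Tw)/n$, whose expectation is at most $CL^{r-1}/n$ by Lemma 7.

By Lemma 7 again, the product is within $o(L^{(t+t')/2})$ in $L^2$ of its Fock-space value. In the Fock-space model, the seeds are $\Omega$ tensored with vectors of Gram matrix $\Sigma\oplus\Gamma$. Summing over terms, it remains to solve Eq. (5.1) in that model.

This step recovers the fixed-depth equations for linear networks of Refs. [5,6]; related operator representations appear in Refs. [7,8]. Put $A^{k_0}=B^L=0$ and
$$
A^{\ell+1}=P^\ell A^\ell+\frac1L\alpha\Big(\frac{\ell+1}L\Big),\qquad B^{\ell-1}=Q^\ell B^\ell+\frac1L\beta\Big(\frac{\ell-1}L\Big), \tag{5.2}
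$$
where $P^\ell=(1-\epsilon^2A^\ell B^\ell)^{-1}$ and $Q^\ell=(1-\epsilon^2B^\ell A^\ell)^{-1}$. These inverses are finite sums, and the recursion is solved row by row. Define, pass by pass,
$$
\mathsf h^\ell=\mathsf x^\ell+\epsilon A^\ell\mathsf g^\ell,\qquad\mathsf g^\ell=\mathsf y^\ell+\epsilon B^\ell\mathsf h^\ell,\qquad\mathsf x^\ell=S_\ell\mathsf h^{\ell-1},\qquad\mathsf y^\ell=T_{\ell+1}\mathsf g^{\ell+1},
$$
with the seeds as $\mathsf x^{k_0}$ and $\mathsf y^L$.

Then $\mathsf h^\ell=P^\ell(\mathsf x^\ell+\epsilon A^\ell\mathsf y^\ell)$, so $T_{\ell+1}^*\mathsf h^\ell=\epsilon P^\ell A^\ell\mathsf g^{\ell+1}$. Similarly, $S_\ell^*\mathsf g^\ell=\epsilon Q^\ell B^\ell\mathsf h^{\ell-1}$. With Eq. (5.2), these identities show that $\mathsf h,\mathsf g$ solve Eq. (5.1). Since $\mathsf x^\ell\perp\mathsf y^\ell$, their Gram matrices obey
$$
\begin{aligned}
\Phi^\ell&=P^\ell\big(\Phi^{\ell-1}+\epsilon^2A^\ell G^{\ell+1}(A^\ell)^T\big)(P^\ell)^T, & \Phi^{k_0-1}&=\Sigma,\\
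G^\ell&=Q^\ell\big(G^{\ell+1}+\epsilon^2B^\ell\Phi^{\ell-1}(B^\ell)^T\big)(Q^\ell)^T, & G^{L+1}&=\Gamma .
\end{aligned} \tag{5.3}
$$

As $\epsilon^2=\gamma_n/L$ and $k_0/L\to0$, Eqs. (5.2) and (5.3) are a consistent discretization of Eq. (3.1), with step $1/L$. In the order used in Lemma 2, each new row solves a linear recursion whose coefficients are already known to converge uniformly. Gronwall's inequality then gives uniform convergence of that row. ∎

### C. Closing the Loop

*Proof of Theorem 1.* We may prepend one idle pass per sample, with zero row and column in $\Delta$. This affects neither the training nor the other entries of the limit. For an idle pass $\circ$, the rows of $A$ and $B$ vanish, and $\bar g_\circ=g_\circ$.

We show by induction on $i$ that, in probability,
$$
\max_\ell\|h_i^\ell-\bar h_i^\ell\|\to0,\qquad\widehat N_i\to N_i,\qquad\widehat f_i\to f_i,\qquad\max_\ell\|g_i^\ell-\bar g_i^\ell\|\to0 .
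$$
By continuity, $\widehat\Delta_{ij}\to\Delta_{ij}$. Subtract the summed form of Eq. (5.1) from Eq. (4.11). Proposition 3 and $\epsilon\|J\|\le C$ give, uniformly in $\ell$,
$$
\|h_i^\ell-\bar h_i^\ell\|\le o_{\mathbb P}(1)+\frac CL\sum_{k<\ell}\|h_i^k-\bar h_i^k\| .
$$
Gronwall's inequality proves the first claim, and Eq. (4.10) the second.

Let $\circ$ be the idle pass on the same sample as $i$. Equation (3.1) gives $(AG)'_{i\circ}=(\alpha G)_{i\circ}$. By Eq. (4.12),
$$
\widehat f_i\to N_i\int_0^1(\alpha G)_{i\circ}=N_i(A(1)\Gamma)_{ii}=f_i .
$$
The same Gronwall argument, run backward, proves the fourth claim.

The limit of $\langle z_i^\ell,z_j^\ell\rangle=\rho_i^\ell\rho_j^\ell\langle h_i^\ell,h_j^\ell\rangle$ now follows from Eq. (4.10). Finally, Eq. (4.3) bounds the contribution of the first $k_0$ layers to the NTK, and the readout contributes $O(1/L)$. Therefore
$$
\widehat H_{ij}=\frac{\widehat N_i\widehat N_j}L\sum_{\ell>k_0}\langle g_i^\ell,g_j^\ell\rangle\langle\tilde h_i^{\ell-1},\tilde h_j^{\ell-1}\rangle+O(k_0^3/L)\to H_{ij}. \qquad ∎
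$$

## VI. Updating the Map of Limits

For tanh-like networks whose depth lies between $n^c$ and $n^{1-c}$, the picture of Ref. [1] now reads as follows.

- *The frozen regime:* $\nu=n^{-s}$, $s>0$ and $L=o(n^{1-s})$. The NTK stays at $\Sigma_{ab}\Gamma_{ab}$, even though the depth diverges.
- *The formerly missing limit:* $\nu=n^{-s}$, $0<s<1$ and $L\sim\gamma n^{1-s}$. Training becomes deterministic, learns representations, and obeys Eq. (3.1) at every coupling.
- *Uncompensated readouts:* with depth-independent hyperparameters in every layer, the same limit occurs at $\omega L^2/n^{1-s}\to\gamma$, for $0\le s<1$. So the ordinary neural-tangent scaling learns representations from order-one labels already at $L\asymp\sqrt n$. The scale $L/n^{1-s}$ presupposes a compensated readout.
- *The maximal-update scaling at growing depth:* for $\nu=1/n$, Theorem 2 and Eq. (3.5) show that the diagonal type-I differential of order $2m$ grows exactly like $L^m$.

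Our proofs assume equal widths, no biases, a fixed dataset and a fixed number of steps. They do not cover $L\asymp n$ or other classes of critical activations. The uniformity in time of Proposition 1 concerns the limiting equations; we have not shown that finite networks follow those equations for all time.

## Appendix A: Climbing the Hierarchy

Convergence of functions does not imply convergence of their derivatives, so Theorem 2 needs a further argument. We begin with two reductions.

At fixed $\theta$, each vertex of $\mathcal T$ scales as $\nu^{1/2}$ and each edge as $\nu^{-1}$. So the left side of Eq. (3.3) does not depend on $\nu$. We take $\nu=L/n$, which gives $\gamma_n=1$ and meets the hypotheses of Theorem 1.

Next, use the passes that define $h_{\mathcal T}$. By the chain rule and induction from the leaves, $\widehat H_{\mathcal T}$ is the coefficient of the product of all edge variables in $\widehat f_{\rm root}$. We therefore need convergence of Taylor coefficients at $\Delta=0$.

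### 1. Spreading over Neurons

In this subsection we use the original, unrotated coordinates. Put $\tilde b_i^\ell=n\epsilon\,\partial\widehat f_i/\partial\sigma(z_i^\ell)$.

**Lemma 8.** *Let $y^\ell$ be a fixed Taylor coefficient of $z_i^\ell$ or $\tilde b_i^\ell$ at $\Delta=0$, and let $\Xi_\ell$ be deterministic. If $\|y^\ell\|\le\Xi_\ell$ for all $\ell$ with overwhelming probability, then $\|y^\ell\|_\infty\prec\Xi_\ell$ for all $\ell$ with overwhelming probability.*

*Proof.* Let $z_\iota$ list the initial preactivations of neuron $\iota$ in layer $\ell$, over the distinct inputs. For a fixed integer $D$, let $\mathcal V$ be the space of functions that are polynomials of degree at most $D$ in the $z_a$ and the $\sigma^{(p)}(z_a)$, $0\le p\le D$. We first claim that, with overwhelming probability,
$$
\max_\iota|\Psi(z_\iota)|\prec\frac1n\sum_\iota|\Psi(z_\iota)|\qquad\text{for all }\Psi\in\mathcal V. \tag{A1}
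$$

By analyticity, $\mathcal V$ has a basis $\Psi_j$ whose lowest-order Taylor terms, of degrees $d_j$, are linearly independent. This is the least-space construction of Ref. [26]. The functions $t^{-d_j}\Psi_j(t\,\cdot)$ extend continuously to $t\in[0,1]$. They have a common polynomial bound and are linearly independent for each $t$. By compactness, their Gram matrix under $N(0,X)$ is uniformly positive definite when $X$ ranges over a compact set of positive definite matrices.

For $\ell\ge2$, the matrices $\ell\widehat K^\ell$ lie in such a set with overwhelming probability. For $\ell\le k_0$ this follows from Lemmas 1 and 4. For larger $\ell$ it follows from (E1) and Proposition 2 at $\Delta=0$.

Take $t=\ell^{-1/2}$. Given the earlier layers, the $\sqrt\ell z_\iota$ are independent Gaussians. By truncation and Hoeffding's inequality, the empirical Gram matrix is also uniformly positive definite, and all sampled basis values have size $\prec1$. Thus
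$$
\max_\iota\Psi(z_\iota)^2\prec\frac1n\sum_\iota\Psi(z_\iota)^2\le\max_\iota|\Psi(z_\iota)|\cdot\frac1n\sum_\iota|\Psi(z_\iota)|,
$$
which is Eq. (A1). For $\ell=1$ the law is fixed, and we use any basis of $\mathcal V$ restricted to its support.

Now let $\mathcal F$ be generated by all initial hidden preactivations and by all weights except $W^\ell$ and $W^{\ell+1}$. When $\ell=L$, the readout takes the place of $W^{\ell+1}$. Given $\mathcal F$, these two matrices are Gaussian. Their means and covariances depend on a neuron index $\iota$ of layer $\ell$ only through Kronecker deltas and factors $z_\iota$, $\sigma(z_\iota)$.

By the chain rule, $y_\iota$ is a sum of tensor contractions. In each one, layer-$\ell$ indices occur only in boundedly many entries of these two matrices and factors $z$, $\sigma^{(p)}(z)$. So $y_\iota$ is conditionally a Gaussian polynomial of bounded degree. For $D$ large enough, Wick's theorem gives
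$$
\mathbb E[y_\iota^2\mid\mathcal F]=\Psi(z_\iota)
$$
for one $\mathcal F$-measurable $\Psi\in\mathcal V$, common to all neurons.

A Gaussian polynomial $X$ of degree $d$ satisfies $\|X\|_{L^q}\le(q-1)^{d/2}\|X\|_{L^2}$ for $q\ge2$ [27]. With Eq. (A1), this gives $\|y\|_\infty^2\prec\mathbb E[\|y\|^2\mid\mathcal F]$ with overwhelming probability.

With the Paley–Zygmund inequality, it also shows that $\|y\|^2$ is at least half its conditional mean with conditional probability at least $1/C$. Hence
$$
\mathbb P\big(\mathbb E[\|y\|^2\mid\mathcal F]>2\Xi_\ell^2\big)\le C\,\mathbb P(\|y\|>\Xi_\ell).
$$
A union bound over the layers finishes the proof. ∎

### 2. Differentiating the Proof

Let $\mathbb A_M$ be the algebra of polynomials in the edge variables, modulo terms of degree above $M$. Smooth functions act on it by Taylor expansion, and identities between smooth functions remain valid. Running the passes over $\mathbb A_M$ computes their Taylor coefficients through degree $M$.

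We measure a scalar or vector by the sum of the norms of its coefficients, and we extend $\langle\cdot,\cdot\rangle$ bilinearly. The product, Cauchy–Schwarz and operator-norm bounds used in §IV and §V then still hold. The initial weights and rotations stay real, and each query is made coefficient by coefficient.

We claim that Proposition 2 holds over $\mathbb A_M$ for every $M$. The case $M=0$ is proved. Assume the case $M-1$. Lemma 8 then upgrades the norm bounds on all coefficients of degree below $M$ to entrywise bounds. For $\ell\ge k_0$, the unrotated vectors are $z^\ell=\rho^\ell O_\ell h^\ell$ and $\tilde b^\ell=\widehat NO_\ell r^\ell/\rho^{\ell+1}$. So the lower coefficients satisfy
$$
\begin{aligned}
&\|O_\ell h^\ell\|_\infty+\|O_\ell r^\ell\|_\infty\prec1 && (\ell\ge k_0),\\
&\|z^\ell-z^\ell_\circ\|_\infty\prec k_0^3\epsilon/L,\qquad\|\tilde b^\ell\|_\infty\prec k_0 && (\ell<k_0).
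\end{aligned} \tag{A2}
$$
Three steps of §IV used the order of the real numbers or global bounds on $\sigma'$. We replace them as follows.

*The first layers.* In the difference
$$
\sigma(z^\ell)-\sigma(z_\circ^\ell)-\sigma'(z_\circ^\ell)\odot(z^\ell-z_\circ^\ell),
$$
only lower coefficients of $z^\ell-z_\circ^\ell$ appear. By Eq. (A2), its norm is $\prec(k_0^3\epsilon/L)^2$. It is thus a negligible source for the recursion driven by the initial Jacobian. Lemma 4(b) gives the first bound in Eq. (4.3).

Similarly, $b^\ell-\sigma'(z_\circ^\ell)\odot(W^{\ell+1})^Tb^{\ell+1}$ equals
$$
(\sigma'(z^\ell)-\sigma'(z_\circ^\ell))\odot\tilde b^\ell+\sigma'(z_\circ^\ell)\odot(W_i^{\ell+1}-W^{\ell+1})^Tb^{\ell+1}.
$$
Both differences have zero constant term, so only lower coefficients of $\tilde b$ and $b$ appear. This source has norm $\prec k_0^4\epsilon/L$, and the second bound in Eq. (4.3) follows.

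*The entrywise estimate.* Write $\sigma(z)=z+z^3\sigma_3(z)$, so that
$$
R(u)=(\kappa^{-1}-1)u+\kappa^{-1}\rho^2u^3\sigma_3(\rho u).
$$
As functions of the coefficients of $U$ and $V$, an entry of $Y$ and its first derivatives are bounded by $1/k$ times a fixed polynomial. So (E4) and the bound on $Y^G$ persist.

Moreover, $Y$ is affine in the degree-$M$ coefficients, with slopes that depend only on constant terms. First replace the degree-$M$ coefficients by those of $U^G,V^G$, and then replace the lower ones. Equation (A2) gives $|Y-Y^G|\prec E/k$, which implies Eq. (4.9).

*The scale factor.* The constant term of $(\rho^k)^{-2}/k$ is bounded below, as before. If the norm of $(\rho^k)^{-2}/k$ is bounded, then so is the norm of every fixed real power of it, by a finite Taylor expansion. In that case $K=O(1/k)$, and Eq. (4.14) increases the norm of $(\rho^k)^{-2}$ by at most $\omega\|h^k\|^2+o(1)$. Induction on $k$ bounds $(\sqrt k\rho^k)^{\pm1}$.

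The remaining steps of §IV use only algebraic identities, Gaussian integration by parts, and the norm inequalities just listed. This proves the claim.

The argument of §V also applies over $\mathbb A_M$. The couplings $\alpha,\beta$ become the Taylor polynomials of the solution in Lemma 2, while the words and seeds stay real. Hence every Taylor coefficient of $\widehat f_{\rm root}$ converges in probability to that of $f_{\rm root}$, and is bounded with overwhelming probability.

### 3. Taking Moments

Let $X$ be the largest norm among the initial weights, preactivations and layer-to-layer Jacobians. Each Taylor coefficient solves a linear recursion driven by an initial Jacobian, with sources polynomial in coefficients already computed. By induction, $|\widehat H_{\mathcal T}|\le n^C(1+X)^C$.

Lemma 3 bounds each fixed moment of $X$ by a power of $n$. For the preactivations, apply it with $D^j=\sigma(z^j_\circ)/z^j_\circ$. By the Cauchy–Schwarz inequality, the complement of an overwhelming event contributes $o(1)$ to every moment of $\widehat H_{\mathcal T}$. This proves Eq. (3.3).

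Let $k=2m$. Then $h_{\mathcal T}=0$, because $f$ is odd in $\Delta$. Since $f_a(\theta)$ is linear in the readout, Gaussian integration by parts gives, for any $\nu$,
$$
\mathbb E[f_a(\theta)\widehat H_{\mathcal T}]=\mathbb E[\nabla_vf_a\cdot\nabla_v\widehat H_{\mathcal T}]=\nu\sum_{\mathcal T'}\mathbb E\,\widehat H'_{\mathcal T'} .
$$
Here $\mathcal T'$ runs over the trees obtained by attaching a new leaf $a$ to a vertex of $\mathcal T$. The prime on $\widehat H'$ means that the new edge contracts only readout parameters, with the factor $1/\nu$ in place of $1/(\nu L)$.

This quantity is the Taylor coefficient for passes in which the new edge updates only the readout, at $L$ times the usual rate. For those passes, $\|r^L-v_{o_i}\|\le C\epsilon$. That is all the proof of Proposition 2 needs for its boundedness statements: the extra term adds $O(1)$ to $\widehat f$, and it is a source of norm $O(\epsilon)$ in Eq. (4.15).

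The arguments above therefore give $\mathbb E\widehat H'_{\mathcal T'}=O(1)$ at $\gamma_n=1$. Since $\mathcal T'$ has $2m+1$ edges, homogeneity in $\nu$ gives $O(\gamma_n^m)$ in general. This completes the proof of Theorem 2. ∎
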